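# How Much Must the Receiver Transmit in a Quadratically Constrained Two-way Adversarial Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob exchange messages over a real additive channel. A power-limited jammer, James, sees the sum of their codewords before choosing his noise. For equal user powers, Zhang, Vatedka and Jaggi showed that the rate $\frac12\log(\frac12+\mathsf{SNR})$ cannot be exceeded and is approached at high $\mathsf{SNR}$. Such rates are possible because Bob's codeword conceals Alice's. We ask how many bits Bob must send for this concealment to work.

Suppose that the encoders are deterministic, the user powers are equal, and Bob's rate is at most $R>0$. Put $\kappa=\min\{\frac12,1-4^{-R}\}$. We show that if $\mathsf{SNR}+\kappa>1/\kappa$, then Alice's best rate is $\frac12\log(\kappa+\mathsf{SNR})$, up to an additive error of at most $0.19\,\mathsf{SNR}^{-3}$. For $\mathsf{SNR}>3/2$, she reaches full capacity if Bob sends half a bit per channel use, and she cannot if he sends less than $\frac12-O(\mathsf{SNR}^{-2})$.

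A second threshold appears at blocklength $n$ when Bob sends about $\log n$ bits in total. If he has $o(n)$ codewords, Alice is confined to the sphere-packing rate. With $n^{1+\delta}$ codewords she achieves $\frac12\log(\mathsf{SNR}-c_\delta)$ whenever $\mathsf{SNR}>c_\delta+1$, where $c_\delta$ depends only on $\delta$.

## I. Introduction

Two full-duplex users, Alice and Bob, hold independent uniform messages and transmit codewords $\mathbf x_A,\mathbf x_B\in\mathbb R^n$ at the same time. James knows both codebooks and observes $\mathbf z=\mathbf x_A+\mathbf x_B$. He then picks a vector $\mathbf s$, and the users receive $\mathbf y=\mathbf z+\mathbf s$. The power constraints are
$$\|\mathbf x_A\|^2\le nP_A,\qquad \|\mathbf x_B\|^2\le nP_B,\qquad \|\mathbf s\|^2\le nN .$$
Each user must recover the other's message with vanishing average error probability. We write
$$\mathsf{SNR}=\frac{P_A}{N},\qquad \kappa_{\max}=\frac{P_B}{P_A+P_B}.$$

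Zhang, Vatedka and Jaggi [ZVJ20] identified $\frac12\log(\mathsf{SNR}+\kappa_{\max})$ as the capacity of the link from Alice to Bob at high $\mathsf{SNR}$. Their formula involves Bob's power but not his rate. Yet his rate must matter. If Bob has a single codeword, James subtracts it and knows exactly what Alice sent, however large $P_B$ is. This raises the question studied here:

> *How much does Bob have to say in order to hear Alice at a given rate?*

We show that, under an explicit condition on $\mathsf{SNR}$, the rate $\frac12\log(\mathsf{SNR}+\kappa)$ with $0<\kappa\le\kappa_{\max}$ costs Bob $\frac12\log\frac1{1-\kappa}$ bits per channel use, up to $O(\mathsf{SNR}^{-2})$. Lowering one user's rate can therefore force the other's down. This does not happen in the Gaussian two-way channel without a jammer, where the two directions decouple [Han84].

The model is an arbitrarily varying channel [BBT60]. With one sender, a jammer who knows the codeword turns coding into sphere packing [Bla62], and even list decoding yields only $\frac12\log\mathsf{SNR}$. A jammer who knows only the codebook permits $\frac12\log(1+\mathsf{SNR})$ when $\mathsf{SNR}>1$ [CN91]. Myopic jammers, who see the codeword through random noise, were studied in [Sar12, DJL19, ZVJS22]. There nature supplies the noise at no cost. Here Bob supplies it from a finite codebook.

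The closest works are [ZVJ20] and its finite-field predecessor by Jaggi and Langberg [JL17]. Concealment by a second user also appears in two-way wiretap channels as cooperative jamming [TY08]. Pierrot and Bloch [PB11] give sufficient rates for the concealing codewords when the adversary only listens. We know of no earlier bound on the reverse rate needed for reliability against an active jammer.

## II. Overview of our results and techniques

### A. Overview of results

We call $(R_A,R_B)$ *attainable* if some sequence of deterministic codes has vanishing error probabilities and rates converging to $(R_A,R_B)$. Here $R_A$ is the rate sent by Alice and $R_B$ is the rate sent by Bob.

**Theorem 1 (Achievability).** *Let $0<\kappa\le\kappa_{\max}$ and $\mathsf{SNR}+\kappa>\max\{2,1/\kappa\}$. Then the pair*
$$R_A=\frac12\log(\mathsf{SNR}+\kappa),\qquad R_B=\frac12\log\frac1{1-\kappa}$$
*is attainable.*

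**Theorem 2 (Converse).** *Let $\mathsf{SNR}>1$ and $\kappa>0$. If $\big(\frac12\log(\mathsf{SNR}+\kappa),R_B\big)$ is attainable, then $\kappa\le\kappa_{\max}$ and*
$$R_B\ \ge\ \frac12\log\frac1{1-\kappa}+\frac12\log\Big(1-\frac{\kappa^2}{\mathsf{SNR}^2}\Big).$$
*This remains true if only Bob has to decode and both encoders use private randomness, with $R_B$ replaced by $\liminf H(\mathbf x_B)/n$.*

The inequality $\kappa\le\kappa_{\max}$ is the converse of [ZVJ20]. The bound on $R_B$ is new.

Let $C(R)$ be the supremum of $R_A$ over attainable pairs with $R_B\le R$.

**Corollary 3 (Capacity with a rate-limited receiver).** *Let $R>0$ and $\kappa_R=\min\{\kappa_{\max},1-4^{-R}\}$. If $\mathsf{SNR}+\kappa_R>\max\{2,1/\kappa_R\}$, then*
$$\frac12\log(\mathsf{SNR}+\kappa_R)\ \le\ C(R)\ \le\ \frac12\log\Big(\mathsf{SNR}+\kappa_R+\frac{\kappa_{\max}^2}{\mathsf{SNR}^2}\Big).$$
*When $P_A=P_B$, the two bounds differ by at most $0.19\,\mathsf{SNR}^{-3}$.*

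**Corollary 4 (Half a bit).** *Let $P_A=P_B$, $\mathsf{SNR}>3/2$ and $C=\frac12\log(\frac12+\mathsf{SNR})$. The pair $(C,R_B)$ is attainable for $\frac12\le R_B\le C$. It is not attainable for $R_B<\frac12+\frac12\log\big(1-\frac1{4\,\mathsf{SNR}^2}\big)$.*

At $\mathsf{SNR}=10$, for example, the least reverse rate that supports capacity lies between $0.498$ and $0.5$.

Our last result concerns very small codebooks for Bob. Let $A_n$ be the largest number of points in a ball of radius $\sqrt{nP_A}$ with pairwise distances greater than $2\sqrt{nN}$.

**Theorem 5 (A threshold at $\log n$ bits).**

1. *If a deterministic code gives Bob $W$ codewords and his error probability is at most $1/4$, then Alice has at most $2^WA_n$ codewords.*
2. *For every $\delta>0$ there is a constant $c_\delta$ with the following property. If $\mathsf{SNR}>c_\delta+1$ and $P_B\ge c_\delta N$, then there are deterministic codes with vanishing error probabilities in which Bob has at most $n^{1+\delta}$ codewords and Alice's rate tends to $\frac12\log(\mathsf{SNR}-c_\delta)$.*

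For $\mathsf{SNR}\ge2$, Rankin's bound gives $\frac1n\log A_n\le\frac12\log\frac{\mathsf{SNR}}2+o(1)$ [Bla62]. With equal powers, fixed $\delta$ and $R$, and large $\mathsf{SNR}$, the picture is as follows.

| Size of Bob's codebook | Best value of $4^{R_A}$ |
|---|---|
| $o(n)$ | at most $\mathsf{SNR}/2$ |
| at most $n^{1+\delta}$ | between $\mathsf{SNR}-c_\delta$ and $\mathsf{SNR}$ |
| at most $2^{nR+o(n)}$ | $\mathsf{SNR}+\min\{\frac12,1-4^{-R}\}+O(\mathsf{SNR}^{-2})$ |

### B. Overview of proof techniques and related work

*1) Proof techniques for the upper bounds.* Let $\mathbf z_t$ be $\mathbf z$ plus Gaussian noise of variance $t$. We split Bob's entropy as
$$H(\mathbf x_B)=I(\mathbf x_B;\mathbf z_t)+H(\mathbf x_B\mid\mathbf z_t)$$
and bound each term with a separate attack.

- In *blur-and-denoise*, James replaces $\mathbf z$ by $\mathbb E[\mathbf z\mid\mathbf z_t]$. He can afford this unless the first term is large.
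- In *guess-and-scale*, James draws a pair of codewords from his posterior and attacks as if it were the true pair. The guess need not be right. The attack succeeds unless the guess itself tells Bob a lot, which requires the second term to be large.

Both are nonlinear relatives of the scale-and-babble attack [Sar12, ZVJ20]. Part 1 of Theorem 5 is a pigeonhole argument in the spirit of Langberg's lower bound on shared keys [Lan04].

*2) Proof techniques for the lower bounds.* As in [JL17, ZVJ20], the codebooks are random subsets of one linear structure. As in [ZVJ20], the receiver uses his own codeword to estimate the attack. To minimize Bob's rate we must expurgate heavily, until a typical sum has barely exponentially many decompositions.

We handle this by bounding the number of transmissions that any one false codeword can disturb, an idea called reverse list decoding in [DJL19, ZVJS22], and then decoupling. All lattice point counts come from a theorem of Ordentlich, Regev and Weiss [ORW23]. Part 2 of Theorem 5 prunes a short list with a key, as in [Lan04]. The key is not shared beforehand: it travels in the same block, concealed by Bob's codeword.

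## III. Organization of the paper

Sections IV–VI contain notation, standard tools and definitions. Section VII explains where the formula comes from. Section VIII gives the code constructions, and Section IX gives the attacks. Section X lists what remains open.

## IV. Notation

Random vectors are in boldface. Logarithms are to base two. We write $H$ for Shannon entropy, $h$ for differential entropy, and $\mathcal B^n(c,r)$ for the closed Euclidean ball with centre $c$ and radius $r$. The vector $\mathbf g\sim\mathcal N(0,I_n)$ is independent of everything else, and $\mathbf z_t=\mathbf z+\sqrt t\,\mathbf g$. In the proofs, asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

## V. Preliminaries

**Probability.**

**Lemma 6 (Chernoff bound).** *Let $S$ be a sum of independent random variables with values in $[0,w]$. If $m\ge6\,\mathbb ES$, then $\Pr[S\ge m]\le2^{-m/w}$.*

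**Geometry.** Expanding the square shows that, for a unit vector $u$ and $a\ge0$,
$$\|\xi\|^2\le nr\ \text{ and }\ \langle\xi,u\rangle\ge a\sqrt n\quad\Longrightarrow\quad\|\xi-a\sqrt n\,u\|^2\le n(r-a^2).\tag{1}$$

**Lemma 7 ([ORW23, Theorem 1.3], for balls).** *There is an absolute constant $c_0$ such that, for every $n>25$, some lattice in $\mathbb R^n$ of covolume one has the following property. Every ball of volume $V\ge c_0n^3$, with any centre, contains between $V/2$ and $3V/2$ lattice points.*

**Information theory.** For a bounded random vector $\mathbf z$ and $t>0$, put
$$\mathrm{mmse}(t)=\frac1n\mathbb E\big\|\mathbf z-\mathbb E[\mathbf z\mid\mathbf z_t]\big\|^2,\qquad \mathrm{ep}(t)=\frac{2^{2h(\mathbf z_t)/n}}{2\pi e}.$$

**Lemma 8.** *For $t'\ge t>0$,*
$$\mathrm{ep}(t')\ \ge\ \frac{t^2}{t-\mathrm{mmse}(t)}+t'-t .$$

*Proof.* The Fisher information of $\mathbf z_t$ is $J=n(t-\mathrm{mmse}(t))/t^2$, by Brown's identity (see [GSV05]). Stam's inequality states that $\mathrm{ep}(t)\ge n/J$. The entropy power inequality gives $\mathrm{ep}(t')\ge\mathrm{ep}(t)+t'-t$. Both inequalities are in [DCT91]. ∎

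**Lemma 9 (Strong converse [Sha59]).** *Fix $R>\frac12\log(1+P/t)$. Over all codes in $\mathcal B^n(0,\sqrt{nP})$ with at least $2^{nR}$ equiprobable messages, the largest probability of correct decoding in Gaussian noise of variance $t$ tends to zero.*

By averaging, Lemma 9 also covers randomized encoders and decoders.

## VI. Problem formulation

A *deterministic code* consists of finite sets $\mathcal C_A\subset\mathcal B^n(0,\sqrt{nP_A})$ and $\mathcal C_B\subset\mathcal B^n(0,\sqrt{nP_B})$, together with two decoders. The codewords $\mathbf x_A,\mathbf x_B$ are independent and uniform on these sets. The rates are $\frac1n\log|\mathcal C_A|$ and $\frac1n\log|\mathcal C_B|$.

Bob estimates $\mathbf x_A$ from $(\mathbf y,\mathbf x_B)$. His error probability $P_{e,B}$ is the supremum over all jamming maps $\mathbf z\mapsto\mathbf s\in\mathcal B^n(0,\sqrt{nN})$. Randomized maps give the same supremum. Alice's error probability $P_{e,A}$ is defined symmetrically.

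In a *stochastic code*, each codeword may also depend on its sender's private randomness, and the decoders estimate the messages. Given $\mathbf x_B$, Bob's message and randomness are independent of Alice's message and $\mathbf y$. We may therefore still regard his decoder as a randomized function of $(\mathbf y,\mathbf x_B)$.

Attainability requires the rates to converge to $(R_A,R_B)$, whereas [ZVJ20] requires only that they be asymptotically at least that large. Under our definition, any random padding that Bob transmits counts towards $R_B$. A diagonal argument shows that the set of attainable pairs is closed.

## VII. Intuition

Nothing in this section is used in the proofs.

Suppose that Bob lowers his power to $\kappa P_A/(1-\kappa)$. The formula of [ZVJ20] then suggests the rate $\frac12\log(\mathsf{SNR}+\kappa)$ for Alice. If James treats her codeword as Gaussian noise, his channel from Bob has capacity $\frac12\log\frac1{1-\kappa}$. A generic codebook of any smaller rate would be decoded and subtracted. This is the rate in Theorem 1.

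This reasoning does not give a converse. Alice's codeword is not Gaussian, and the two codebooks can be designed together. Bob could also use full power with a layered codebook that James decodes only in part. Our attacks therefore never require James to decode anything.

## VIII. Achievability

We prove a statement that is symmetric in the two users. Put
$$Q=P_A+P_B,\quad \kappa=\frac{P_B}Q,\quad D=\frac{P_AP_B}Q,\quad \frac1{v_A}=\frac1N+\frac\kappa{P_A},\quad \frac1{v_B}=\frac1N+\frac{1-\kappa}{P_B}.$$
Note that $D=\kappa P_A=(1-\kappa)P_B$.

**Proposition 10.** *Suppose that $v_A<P_A/2$ and $v_B<P_B/2$. If $v_A<\tau_A<D$ and $v_B<\tau_B<D$, then $\big(\frac12\log\frac{P_A}{\tau_A},\frac12\log\frac{P_B}{\tau_B}\big)$ is attainable.*

*Proof of Theorem 1 from Proposition 10.* Bob may use less power than he is allowed, so we can assume $\kappa=P_B/Q$. With $K=\mathsf{SNR}+\kappa$,
$$P_A/v_A=K,\qquad P_A/v_B=K-2+1/\kappa .$$
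The condition $K>2$ gives $v_A<P_A/2$ and $v_B<D$. The condition $K>1/\kappa$ gives $v_A<D$ and $v_B<P_B/2$. Now let $\tau_A\downarrow v_A$ and $\tau_B\uparrow D$. ∎

Subsections A–E prove Proposition 10.

### A. Code design

Both $\tau_A$ and $\tau_B$ are less than $D$, so we can choose $\tau$ with
$$\tau_A\tau_B/D<\tau<\min\{\tau_A,\tau_B\}.$$
Let $\Lambda$ be the lattice of Lemma 7, scaled so that its covolume is the volume of a ball of radius $\sqrt{n\tau}$. For all centres $c$ and all $r\ge0$,
$$|\Lambda\cap\mathcal B^n(c,\sqrt{nr})|\le O(n^3)\,\big(\max\{r,\tau\}/\tau\big)^{n/2}.\tag{2}$$

Let $\Lambda_A=\Lambda\cap\mathcal B^n(0,\sqrt{nP_A})$. Form $\mathcal C_A$ by keeping each point of $\Lambda_A$ independently with probability $p_A=(\tau/\tau_A)^{n/2}$. Define $\Lambda_B$, $p_B$ and $\mathcal C_B$ likewise, with independent choices. Put
$$p=p_Ap_B,\qquad U=(D/\tau)^{n/2}.$$

By Lemma 7 and Chebyshev's inequality, with probability tending to one, $|\mathcal C_A|$ is within a factor of four of $(P_A/\tau_A)^{n/2}$, and similarly for $\mathcal C_B$. The rates are then as required, and
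$$|\mathcal C_A||\mathcal C_B|\ge\tfrac1{16}\,pU\,(Q/\tau)^{n/2}.\tag{3}$$

We will show that $P_{e,B}\le2^{-\Omega(n)}$ with probability tending to one. The hypotheses and the ensemble are symmetric, so the same holds for $P_{e,A}$, and the proposition follows.

### B. Decoding rule

From now on $x$ denotes a point of $\Lambda_A$ and $b$ a point of $\Lambda_B$.

Bob first rounds each coordinate of his observation to a multiple of $1/n$. The hypotheses of Proposition 10 are strict inequalities, so we can absorb the rounding error by slightly increasing $N$. We may thus assume that $\|y-z\|^2\le nN$ and that $y$ lies in a fixed set $\mathcal Y$ of size $n^{O(n)}$.

Let $K=P_A/v_A=P_A/N+\kappa$. The hypotheses give $K>\max\{2,1/\kappa\}$. Fix $v$ with $v_A<v<\min\{\tau_A,P_A/2\}$. Then fix $\delta\in(0,1)$ so small that
$$\sqrt{v_A+\delta+2\delta\sqrt N}+\frac\delta\kappa\le\sqrt v,\qquad \kappa(P_A-2v)-\delta\ge\delta\sqrt{P_A}.\tag{4}$$

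Let $\Pi$ be the orthogonal projection onto the span of $y$. Having sent $b$, Bob computes
$$\hat x=\frac1\kappa\Pi b+\frac1K(I-\Pi)b-b$$
and forms the list
$$\mathcal L(y,b)=\big\{x'\in\Lambda_A:\ \|x'-\hat x\|^2\le nv,\ \ \|x'\|^2\ge n(P_A-\delta),\ \ \langle x',b\rangle\le n\delta\big\}.$$
If exactly one point of the list belongs to $\mathcal C_A$, he outputs it. Otherwise he declares an error. The list itself does not depend on the expurgation.

The analysis needs two more constants. Choose $\beta>0$ so that each of
$$\frac{\max\{\tau,D-\delta^2/2\}}D,\qquad\frac{\max\{\tau,v\}}{\tau_A},\qquad\frac{\tau_A\tau_B}{D\tau}\tag{5}$$
is less than $2^{-8\beta}$. Then choose $0<\varepsilon\le\delta^2/2$ so that $1+\varepsilon/D$ and $1+2\varepsilon/Q$ are less than $2^{2\beta}$. By (2) and the last two ratios in (5), for large $n$ and all $y,b$,
$$p_A|\mathcal L(y,b)|\le2^{-4\beta n},\qquad pU\ge2^{4\beta n}.\tag{6}$$

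### C. Sumset property

Call a pair $(x,b)\in\Lambda_A\times\Lambda_B$ *typical* if
$$\|x\|^2\ge n(P_A-\varepsilon),\qquad\|b\|^2\ge n(P_B-\varepsilon),\qquad|\langle x,b\rangle|\le n\varepsilon .$$
Let $\mathcal Z$ be the set of sums of typical pairs. For $z\in\mathcal Z$, let $\mathcal U_z$ be the set of $x$ for which $(x,z-x)$ is typical.

The part of a pair that James does not see is $\xi=\kappa x-(1-\kappa)b$. With $z=x+b$,
$$x=(1-\kappa)z+\xi,\qquad b=\kappa z-\xi.\tag{7}$$

**Lemma 11.** *For large $n$ the following hold.*

1. *All but a $2^{-\Omega(n)}$ fraction of the pairs in $\Lambda_A\times\Lambda_B$ are typical.*
2. *$|\mathcal Z|\le2^{\beta n}(Q/\tau)^{n/2}$, and $|\mathcal U_z|\le2^{\beta n}U$ for every $z\in\mathcal Z$.*
3. *For every $z\in\mathcal Z$ and every unit vector $u$, at most $2^{-4\beta n}U$ points of $\mathcal U_z$ have $\langle\xi,u\rangle\ge\delta\sqrt n$.*

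*Proof.* Fix $b$. By (1), the points $x\in\Lambda_A$ with $|\langle x,b\rangle|>n\varepsilon$ lie in two balls of squared radius $n(P_A-\varepsilon^2/P_B)$. The points whose norm is too small lie in a ball of squared radius $n(P_A-\varepsilon)$. By (2), these balls hold an exponentially small fraction of $\Lambda_A$, since $|\Lambda_A|\ge\frac12(P_A/\tau)^{n/2}$. The norm of $b$ is handled in the same way. This proves part 1.

A typical pair has $\|z\|^2\le n(Q+2\varepsilon)$ and
$$\|\xi\|^2\le n\big(\kappa^2P_A+(1-\kappa)^2P_B+\varepsilon\big)=n(D+\varepsilon).$$
By (7), $\mathcal U_z$ lies in the ball of squared radius $n(D+\varepsilon)$ about $(1-\kappa)z$. Both $\mathcal Z$ and $\mathcal U_z$ are subsets of $\Lambda$, so (2) gives part 2.

By (1), the points counted in part 3 lie in a ball of squared radius $n(D+\varepsilon-\delta^2)\le n(D-\delta^2/2)$. Apply (2) and the first ratio in (5). ∎

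### D. Geometry of the lists

Fix $z\in\mathcal Z$ and $y\in\mathcal Y$ with $\|y-z\|^2\le nN$. Write $\mathcal L_x=\mathcal L(y,z-x)$ for Bob's list when Alice sent $x$. Let $\mathcal G=\{x\in\mathcal U_z:x\in\mathcal L_x\}$.

**Lemma 12.** *For large $n$ the following hold.*

1. *$|\mathcal U_z\setminus\mathcal G|\le4\cdot2^{-4\beta n}U$.*
2. *For every $x'\in\Lambda_A$, the number $d(x')$ of points $x\in\mathcal G$ with $x'\in\mathcal L_x$ is at most $2^{-4\beta n}U$.*

*Proof.* Let $e=(I-\Pi)z$. Then $\|e\|\le\|z-y\|\le\sqrt{nN}$. Substituting (7) into the definition of $\hat x$ gives
$$x-\hat x=\Big(1-\frac\kappa K\Big)e+\frac1K\xi+\Big(\frac1\kappa-\frac1K\Big)\Pi\xi .$$
Since $K-\kappa=P_A/N$,
$$\Big(1-\frac\kappa K\Big)^2N+\frac D{K^2}=\frac{P_A(P_A/N+\kappa)}{K^2}=v_A .$$

Apply Lemma 11(3) to the directions of $\pm y$ and $\pm e$, omitting zero vectors. All but $4\cdot2^{-4\beta n}U$ points of $\mathcal U_z$ then satisfy $\|\Pi\xi\|\le\delta\sqrt n$ and $|\langle\xi,e\rangle|\le n\delta\sqrt N$. For these points, (4) gives
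$$\frac{\|x-\hat x\|}{\sqrt n}\le\sqrt{v_A+\varepsilon+2\delta\sqrt N}+\frac\delta\kappa\le\sqrt v .$$
They pass the other two tests in the list by typicality. This proves part 1.

For part 2, let $x\in\mathcal G$ and $x'\in\mathcal L_x$. Both points are within $\sqrt{nv}$ of $\hat x$, so $\|x-x'\|^2\le4nv$. Both have squared norm at least $n(P_A-\delta)$, so $\langle x',x\rangle\ge n(P_A-\delta-2v)$. Together with $\langle x',b\rangle\le n\delta$ and (4), this yields
$$\langle x',\xi\rangle=\kappa\langle x',x\rangle-(1-\kappa)\langle x',b\rangle\ge n\big(\kappa(P_A-2v)-\delta\big)\ge n\delta\sqrt{P_A}.$$
Hence $\langle\xi,x'/\|x'\|\rangle\ge\delta\sqrt n$, and Lemma 11(3) applies. ∎

### E. Bounding the probability of error

Keep $z$ and $y$ fixed. Call $x\in\mathcal U_z$ *active* if $x\in\mathcal C_A$ and $z-x\in\mathcal C_B$. Distinct points are active independently, each with probability $p$. Put $m=2^{-2\beta n}pU$. By (6), $m\ge2^{2\beta n}$.

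**Lemma 13.** *Except with probability $2^{-2^{\Omega(n)}}$ over the expurgation, Bob decodes wrongly for at most $9m$ active points. The bound is uniform in $z$ and $y$.*

*Proof.* By Lemmas 12(1) and 6, at most $m$ active points lie outside $\mathcal G$, except with probability $2^{-m}$.

An active point $x\in\mathcal G$ is decoded wrongly only if $\mathcal L_x$ contains a point of $\mathcal C_A$ other than $x$. Let $F$ be the number of such $x$. For a set $\mathcal S\subseteq\Lambda_A$, let $F(\mathcal S)$ count the active points of
$$\mathcal H=\{x\in\mathcal G\setminus\mathcal S:\ \mathcal L_x\cap\mathcal C_A\cap\mathcal S\ne\emptyset\}.$$

Fix $\mathcal S$ and first reveal $\mathcal C_A\cap\mathcal S$. This determines $\mathcal H$, and
$$|\mathcal H|\le\sum_{x'\in\mathcal S}d(x')\,\mathbb 1\{x'\in\mathcal C_A\}.$$
The summands are independent, and each is at most $2^{-4\beta n}U$ by Lemma 12(2). By (6) and Lemma 11(2), the mean of the sum is at most $\sum_{x\in\mathcal G}p_A|\mathcal L_x|\le2^{-3\beta n}U$. Lemma 6 gives $|\mathcal H|\le2^{-2\beta n}U/6$, except with probability $\eta=2^{-2^{2\beta n}/6}$.

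The points of $\mathcal H$ lie outside $\mathcal S$, so they are still active independently with probability $p$. A second use of Lemma 6 gives
$$\Pr[F(\mathcal S)\ge m]\le\eta+2^{-m}\le2\eta .$$

Now let $\mathcal S$ be a uniformly random subset, independent of the codebooks. For any fixed codebooks, $F(\mathcal S)\le F$ and $\mathbb E_{\mathcal S}F(\mathcal S)\ge F/4$. Hence $F(\mathcal S)\ge F/8$ with probability at least $1/7$. It follows that $\Pr[F\ge8m]\le14\eta$. ∎

There are only $n^{O(n)}$ pairs $(z,y)$. With probability tending to one, the conclusion of Lemma 13 therefore holds for all of them. By Lemma 11(1) and Markov's inequality, we may also assume that only a $2^{-\Omega(n)}$ fraction of $\mathcal C_A\times\mathcal C_B$ is atypical.

A jamming map assigns one $y$ to each $z$. By (3) and Lemma 11(2),
$$P_{e,B}\le2^{-\Omega(n)}+\frac{9m|\mathcal Z|}{|\mathcal C_A||\mathcal C_B|}\le2^{-\Omega(n)}+144\cdot2^{-\beta n}.$$
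This proves Proposition 10. ∎

### F. Concealment with logarithmically many bits

We prove part 2 of Theorem 5, and $\delta$ now denotes the constant in that statement. Choose an integer $a\ge2$ with $(1+\delta)\log_a5\le\delta/2$. Set
$$c_\delta=5a^2,\qquad\ell=\lfloor(1+\delta)\log_an\rfloor,\qquad W=a^\ell,\qquad d=\sqrt{5nN}.$$
Then $n^{1+\delta}/a\le W\le n^{1+\delta}$ and $5^\ell\le n^{\delta/2}$.

*The key block.* By the Minkowski–Hlawka theorem [CS99], some lattice in $\mathbb R^\ell$ has minimum distance $d$ and packing density at least $2^{-\ell}$. Its covolume is thus at most the volume of $\mathcal B^\ell(0,d)$. By averaging, one of its cosets has at least $W$ points in $\mathcal B^\ell(0,ad)$. Let $\mathcal K$ consist of $W$ of them. Each has squared norm at most $nc_\delta N$.

The set $\mathcal K+\mathcal K$ lies in a single coset and in $\mathcal B^\ell(0,2ad)$. Comparing volumes gives
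$$|\mathcal K+\mathcal K|\le(4a+1)^\ell\le n^{\delta/2}W .$$
Let $r_w$ be the number of $u\in\mathcal K$ with $w-u\in\mathcal K$, so that $\sum_wr_w=W^2$. Call $w$ *rich* if $r_w\ge n^{1+\delta/3}$. Then
$$\sum_{w\text{ not rich}}r_w\le n^{1+5\delta/6}W\le a\,n^{-\delta/6}W^2.\tag{8}$$

*The main block.* Let $P'=P_A-c_\delta N$ and $0<R<\frac12\log(P'/N)$. Choose $N'>N$ with $R<\frac12\log(P'/N')$. Draw $\lceil2^{nR}\rceil$ independent uniform points from $\mathcal B^{n-\ell}(0,\sqrt{nP'})$.

Every ball of radius $\sqrt{nN}$ that meets this ball is contained in one of $2^{O(n)}$ fixed balls of radius $\sqrt{nN'}$. Each fixed ball holds more than $L$ of the points with probability at most $\big(\lceil2^{nR}\rceil(N'/P')^{(n-\ell)/2}\big)^{L+1}$. For a large enough constant $L$, a union bound yields a set $\mathcal M$ of $\lceil2^{nR}\rceil$ points with at most $L$ in any ball of radius $\sqrt{nN}$.

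*The code.* Let $\mathcal C_B=\{0\}\times\mathcal K$. Form $\mathcal C_A$ by keeping each point $(x,u)\in\mathcal M\times\mathcal K$ independently with probability $q=n^{-\delta/8}$.

After subtracting their own codewords, both users recover the other's key block without error, because $\sqrt{nN}<d/2$. This completes Alice's decoding. Bob now knows $u$ and has at most $L$ candidates $x'$ for the main block. He outputs the candidate with $(x',u)\in\mathcal C_A$ if it is unique.

*The error probability.* With probability tending to one, the following three statements hold.

- $q|\mathcal M|W/2\le|\mathcal C_A|\le|\mathcal M|W$. In particular, Alice's rate tends to $R$.
- The sum of the two key blocks is rich for all but an $o(1)$ fraction of $\mathcal C_A\times\mathcal C_B$. This follows from (8) and Markov's inequality.
- For every rich $w$ and all distinct $x,x'\in\mathcal M$, at most $6q^2r_w$ keys $u$ satisfy $w-u\in\mathcal K$ and $(x,u),(x',u)\in\mathcal C_A$. This follows from Lemma 6, since $q^2r_w\ge n^{1+\delta/12}$ and there are $2^{O(n)}$ triples $(w,x,x')$.

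James sees $(x,w)$, and his noise fixes Bob's candidates. For rich $w$, at most $6Lq^2r_w$ of the pairs with sum $(x,w)$ are therefore decoded wrongly. Summing over $(x,w)$ gives
$$P_{e,B}\le o(1)+\frac{6Lq^2|\mathcal M|W^2}{q|\mathcal M|W^2/2}=o(1).$$
Letting $R\uparrow\frac12\log(\mathsf{SNR}-c_\delta)$ along a diagonal sequence completes the proof. ∎

## IX. Converse

In Subsections A–C, fix a sequence of possibly stochastic codes with $P_{e,B}\to0$. Alice's message is $\mathbf m$, and her rate tends to $R_A=\frac12\log(\mathsf{SNR}+\kappa)$, where $\mathsf{SNR}>1$ and $\kappa>0$. Define two noise levels,
$$t_*=\frac{P_A}{\mathsf{SNR}+\kappa-1}\ <\ t_0=\frac{P_A}{\mathsf{SNR}-1}.$$
At power $P_A$, Gaussian channels with these noise variances have capacities $R_A$ and $\frac12\log\mathsf{SNR}$, respectively.

In both attacks James computes a target output. He produces it if his power constraint allows, and otherwise sends $\mathbf s=0$.

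### A. Blur-and-denoise strategy

**Lemma 14.** *We have $\kappa\le\kappa_{\max}$ and*
$$\liminf_{n\to\infty}\frac1nI(\mathbf x_B;\mathbf z_{t_0})\ \ge\ \frac12\log\frac{\mathsf{SNR}-\kappa}{(1-\kappa)\,\mathsf{SNR}}.$$

*Proof.* Fix $t\in(t_*,t_0)$. We first show that
$$\liminf_{n\to\infty}\mathrm{mmse}(t)\ge N.\tag{9}$$
Suppose instead that $\mathrm{mmse}(t)\le(1-\eta)N$ along a subsequence, for some $\eta>0$. Let James draw $\mathbf g$ and take $\mathbb E[\mathbf z\mid\mathbf z_t]$ as his target. By Markov's inequality, he can afford it with probability at least $\eta$. Bob's decoder, applied to $(\mathbb E[\mathbf z\mid\mathbf z_t],\mathbf x_B)$, is therefore correct with probability at least $\eta-P_{e,B}$.

A receiver who observes only $\mathbf x_A+\sqrt t\,\mathbf g$ can simulate this decoder. He draws $\mathbf x_B$ himself and adds it to form $\mathbf z_t$. Since $R_A>\frac12\log(1+P_A/t)$, this contradicts Lemma 9. Thus (9) holds.

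The codewords are independent, so $\mathbb E\|\mathbf z-\mathbb E\mathbf z\|^2\le n(P_A+P_B)$. Linear estimation gives $\mathrm{mmse}(t)\le\big(\frac1t+\frac1{P_A+P_B}\big)^{-1}$. Combining this with (9) and letting $t\downarrow t_*$ gives
$$\mathsf{SNR}\ \ge\ (\mathsf{SNR}+\kappa-1)+(1-\kappa_{\max}).$$
Hence $\kappa\le\kappa_{\max}<1$, and so $t_*>N$.

By Lemma 8 and (9),
$$\liminf_{n\to\infty}\mathrm{ep}(t_0)\ge\frac{t^2}{t-N}+t_0-t=t_0+\Big(\frac1N-\frac1t\Big)^{-1}.$$
As $t\downarrow t_*$, the right side tends to $t_0+P_A/(1-\kappa)$. Also
$$h(\mathbf z_{t_0}\mid\mathbf x_B)=h(\mathbf x_A+\sqrt{t_0}\,\mathbf g)\le\frac n2\log\big(2\pi e(t_0+P_A)\big).$$
Therefore
$$\liminf_{n\to\infty}\frac1nI(\mathbf x_B;\mathbf z_{t_0})\ge\frac12\log\frac{t_0+P_A/(1-\kappa)}{t_0+P_A}.$$
Substituting the value of $t_0$ gives the claim. ∎

### B. Guess-and-scale strategy

The bound on $R_B$ is trivial at blocklengths where $H(\mathbf x_B)=\infty$, so assume that $\mathbf x_B$ is discrete with finite entropy.

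**Lemma 15.**
$$\liminf_{n\to\infty}\frac1nH(\mathbf x_B\mid\mathbf z_{t_0})\ \ge\ \frac12\log\frac{\mathsf{SNR}+\kappa}{\mathsf{SNR}}.$$

*Proof.* Fix $t\in(0,t_0)$ and put $\theta=t/(P_A+t)$. Using fresh randomness, James draws $(\mathbf x_A',\mathbf x_B')$ from the conditional law of $(\mathbf x_A,\mathbf x_B)$ given $\mathbf z$. Thus $\mathbf x_A'+\mathbf x_B'=\mathbf z$ and $\|\mathbf x_A'\|^2\le nP_A$ almost surely.

His target is $\theta\,\mathbf x_B'+(1-\theta)\,\mathbf z_t$. This requires the jamming vector
$$\mathbf s=-\theta\,\mathbf x_A'+(1-\theta)\sqrt t\,\mathbf g .$$
The vector $\mathbf g$ is independent of $\mathbf x_A'$. So with probability tending to one,
$$\frac1n\|\mathbf s\|^2\le\theta^2P_A+(1-\theta)^2t+o(1)=\frac{P_At}{P_A+t}+o(1).$$
This is less than $N$ for large $n$, because $t<t_0$ and $P_At_0/(P_A+t_0)=N$.

James thus reaches his target with probability tending to one. Since the code is reliable, $\mathbf m$ can be recovered from $(\mathbf z_t,\mathbf x_B',\mathbf x_B)$ with vanishing error. By Fano's inequality,
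$$
\begin{aligned}
nR_A-o(n)&\le I(\mathbf m;\mathbf z_t\mid\mathbf x_B)+I(\mathbf m;\mathbf x_B'\mid\mathbf z_t,\mathbf x_B)\\
&\le\frac n2\log\Big(1+\frac{P_A}t\Big)+H(\mathbf x_B'\mid\mathbf z_t).
\end{aligned}\tag{10}
$$

The pairs $(\mathbf x_B',\mathbf z_t)$ and $(\mathbf x_B,\mathbf z_t)$ have the same law. Adding further noise cannot decrease conditional entropy, so
$$H(\mathbf x_B'\mid\mathbf z_t)=H(\mathbf x_B\mid\mathbf z_t)\le H(\mathbf x_B\mid\mathbf z_{t_0}).$$
Divide (10) by $n$, let $n\to\infty$, and then let $t\uparrow t_0$. ∎

### C. Analysis

*Proof of Theorem 2.* Lemma 14 gives $\kappa\le\kappa_{\max}$. Adding the bounds of Lemmas 14 and 15 gives
$$\liminf_{n\to\infty}\frac1nH(\mathbf x_B)\ \ge\ \frac12\log\frac{(\mathsf{SNR}-\kappa)(\mathsf{SNR}+\kappa)}{(1-\kappa)\,\mathsf{SNR}^2},$$
which is the stated bound. For deterministic codes, $H(\mathbf x_B)=\log|\mathcal C_B|$. ∎

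*Proof of Corollary 3.* The lower bound is Theorem 1 with $\kappa=\kappa_R$. The hypothesis implies $\mathsf{SNR}>1$. For an attainable pair with $\kappa>0$ and $R_B\le R$, Theorem 2 gives $\kappa\le\kappa_{\max}$ and $1-\kappa\ge4^{-R}(1-\kappa^2/\mathsf{SNR}^2)$. Hence $\kappa\le\kappa_R+\kappa_{\max}^2/\mathsf{SNR}^2$. For $\kappa_{\max}=\frac12$, the gap in rate is at most $\mathsf{SNR}^{-3}/(8\ln2)<0.19\,\mathsf{SNR}^{-3}$. ∎

*Proof of Corollary 4.* In Proposition 10 take $P_A=P_B$, let $\tau_A\downarrow v_A$, and let $\tau_B$ range over $(v_B,D)$. Closedness then gives all $R_B\in[\frac12,C]$. The negative statement is Theorem 2 with $\kappa=\frac12$. ∎

### D. Symmetrization against a small codebook

We prove part 1 of Theorem 5. For $z\in\mathcal C_A+\mathcal C_B$, define its *pattern*
$$T(z)=\{b\in\mathcal C_B:\ z-b\in\mathcal C_A\}.$$
Exactly $|T(z)|$ codeword pairs have sum $z$.

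Among the sums with a given pattern $T$, take a maximal matching in which partners are at distance at most $2\sqrt{nN}$. The unmatched sums are pairwise further apart than this. Subtracting any one $b\in T$ moves them all into $\mathcal C_A$, so there are at most $A_n$ of them. The number of codeword pairs whose sum is unmatched is therefore at most
$$A_n\sum_{T\subseteq\mathcal C_B}|T|=A_nW2^{W-1}.$$

James moves each matched sum to the midpoint between it and its partner, which he can afford. Suppose that $z$ and $z'$ are partners and $b\in T(z)=T(z')$. The pairs $(z-b,b)$ and $(z'-b,b)$ give Bob the same view, so he errs on at least one of them. Hence
$$P_{e,B}\ge\frac12\Big(1-\frac{2^{W-1}A_n}{|\mathcal C_A|}\Big).$$
If $P_{e,B}\le\frac14$, then $|\mathcal C_A|\le2^WA_n$. ∎

## X. Concluding remarks and open problems

- **The gap at finite SNR.** Theorems 1 and 2 agree as $\mathsf{SNR}\to\infty$, but not exactly at finite $\mathsf{SNR}$. Inequality (10) discards the term $I(\mathbf x_B;\mathbf x_B'\mid\mathbf z_t)$. For Gaussian inputs with the powers used in Theorem 1, this term at $t=t_0$ equals $-\frac n2\log(1-\kappa^2/\mathsf{SNR}^2)$, which is exactly the gap. We therefore conjecture that Theorem 1 is tight.
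- **Very small rates.** Theorem 1 does not cover $\kappa$ below roughly $1/\mathsf{SNR}$. At $R_B=0$ and $\mathsf{SNR}>1$, Theorem 2 limits Alice to $\frac12\log\mathsf{SNR}$. We do not know whether that rate is attainable.
- **The logarithmic threshold.** The constant $c_\delta$ grows as $\delta\to0$, so Theorem 5 locates the threshold at $(1+o(1))\log n$ bits only in the limit of high $\mathsf{SNR}$. At a fixed $\mathsf{SNR}$, the least polynomial number of codewords for Bob that beats sphere packing remains open.
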